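# A Short Proof of Pontryagin's Principle for State-Constrained Parabolic Problems with Unbounded Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Pontryagin principle of Raymond and Zidani for semilinear parabolic equations with unbounded boundary controls and a controlled initial condition. The state constraint is defined by a closed convex set with nonempty interior. One separation argument yields the nonqualified form and, under their strong stability assumption, the qualified form. No penalized problem, variational principle or limit of multipliers is needed. Beyond energy methods, the only parabolic result used is the Hölder estimate for the linear Neumann problem.

**Keywords.** Optimal control, semilinear parabolic equations, state constraints, Pontryagin's principle, unbounded controls, separation of convex sets.

## 1 Introduction.

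Consider the controlled system

$$
\partial_t y+Ay+f(x,t,y)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=w\ \text{ in }\Omega. \tag{1}
$$

Here $\Omega\subset\mathbb R^N$ has boundary $\Gamma$, $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, and $A$ is an elliptic operator. A *process* is a triple $(y,v,w)$ satisfying (1), with $y\in W(0,T)\cap C(\overline Q)$, $v\in V_{ad}\subset L^\sigma(\Sigma)$ and $w\in W_{ad}\subset C(\overline\Omega)$. The cost of a process is

$$
J(y,v,w)=\int_QF(x,t,y)\,dxdt+\int_\Sigma G(s,t,y,v)\,dsdt+\int_\Omega L(x,y(T),w)\,dx ,
$$

and we study the problem

$$
(P)\qquad \inf\{J(y,v,w)\mid (y,v,w)\text{ is a process},\ \phi(y)\in\mathcal C\}.
$$

For bounded controls, Pontryagin principles for problems of this kind were obtained by Hu and Yong [12] and by Casas [6]. Raymond and Zidani [15, Theorem 2.1] proved the principle for $(P)$ without any bound on $V_{ad}$.

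Their proof penalizes the constraint and applies Ekeland's principle. This requires a truncation of the control set, to obtain a suitable complete metric space, and a renorming, to differentiate the distance to $\mathcal C$. The approximate multipliers and adjoint states must then be shown to converge, and the limit to be nontrivial. The two forms of the principle need different penalties. The same method, with the same renorming, remains in use in other settings [4], [18]. Another approach to unbounded controls is relaxation by generalized Young measures, due to Arada [1].

There is also an older method, in which the first order variations are separated from a convex set of forbidden directions. It goes back to Dubovitskii and Milyutin [9]; see also [13]. Frankowska, Marchini and Mazzola [10] give a direct proof of the maximum principle for semigroup equations under inward pointing conditions, which are not assumed for $(P)$. To our recollection, Arada and Raymond [2] also combine separation with diffuse perturbations, for parabolic minimax problems. We claim no novelty for the method.

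Our purpose is to show that it gives the whole theorem of [15], with all the auxiliary results it needs, in a few pages. Besides removing the apparatus of penalization, we make four simplifications.

1. Finitely many controls are mixed by periodic switching in time, as in the sliding regimes of Gamkrelidze [11]. Lyapunov's convexity theorem is not needed. All the mixtures have a common majorant in $L^\sigma(\Sigma)$, so unbounded controls need no special treatment.
2. One contraction gives both the existence and the expansion of the perturbed state. No existence or continuity theorem for the nonlinear equation is used.
3. The two forms of the principle have the same proof. Stability lets us put the point $(-1,0)$ inside the open set being separated, which makes the cost multiplier positive.
4. The adjoint state, its gradient, its trace and its initial value all come from one application of the Riesz representation theorem. This is Stampacchia's duality method [17], and it replaces the theory of equations with measure data from [14].

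Section 2 states the theorem. Section 3 treats the linearized and adjoint equations, Section 4 constructs the perturbations, and Section 5 completes the proof.

## 2 Assumptions and main result.

Let $N\ge2$ and let $\Omega$ be bounded, open and of class $C^{2,\beta}$ for some $0<\beta\le1$, with outer normal $n$. Let $Ay=-\operatorname{div}(\mathbf a\nabla y)$, where the matrix $\mathbf a$ is symmetric and uniformly positive definite, with entries in $C^{1,\beta}(\overline\Omega)$. We fix finite exponents

$$q>N/2+1,\qquad \sigma>N+1 .$$

The further condition $q\sigma+q>qN+2\sigma$ of [15] will not be needed.

We write $\|\cdot\|$ for supremum norms and $\mathcal M$ for spaces of Radon measures, and we set $\overline\Omega_t=\overline\Omega\times\{t\}$. The space $W(0,T)$ consists of the $y\in L^2(0,T;H^1(\Omega))$ with $\partial_ty\in L^2(0,T;H^1(\Omega)')$. Put

$$B(y,\zeta)=\int_0^T\langle\partial_ty,\zeta\rangle\,dt+\int_Q\mathbf a\nabla y\cdot\nabla\zeta .$$

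Then (1) means that $y(0)=w$ and $B(y,\zeta)+\int_Qf(\cdot,y)\zeta+\int_\Sigma g(\cdot,y,v)\zeta=0$ for all $\zeta\in L^2(0,T;H^1(\Omega))$.

### 2.1 Assumptions.

The hypotheses are those of [15]. The functions $f,g,L,F,G$ are measurable in the space and time variables, and (A1)–(A5) hold for almost every value of these variables. We are given constants $C_0\in\mathbb R$ and $m_1>0$, and a nondecreasing function $\eta:\mathbb R^+\to\mathbb R^+$.

**(A1)** $f$ is $C^1$ in $y$ and, for some $M_1\in L^q(Q)$,
$$|f(\cdot,0)|\le M_1,\qquad C_0\le f'_y\le M_1\eta(|y|).$$

**(A2)** $g$ is $C^1$ in $y$, both $g$ and $g'_y$ are continuous in $(y,v)$ and, for some $M_2\in L^\sigma(\Sigma)$,
$$|g(\cdot,0,v)|\le M_2+m_1|v|,\qquad C_0\le g'_y\le(M_2+m_1|v|)\eta(|y|).$$

**(A3)** $L$ is $C^1$ in $(y,w)$ and, for some $M_3\in L^1(\Omega)$,
$$|L|+|L'_y|+|L'_w|\le M_3\eta(|w|)\eta(|y|).$$

**(A4)** $F$ is $C^1$ in $y$ and, for some $M_4\in L^1(Q)$,
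$$|F|+|F'_y|\le M_4\eta(|y|).$$

**(A5)** $G$ is $C^1$ in $y$, both $G$ and $G'_y$ are continuous in $(y,v)$ and, for some $M_5\in L^1(\Sigma)$,
$$|G|+|G'_y|\le(M_5+m_1|v|^\sigma)\eta(|y|).$$

**(A6)** $V_{ad}$ is the set of selections in $L^\sigma(\Sigma)$ of a measurable multimapping $K_V$ whose values are nonempty closed subsets of $\mathbb R$. The set $W_{ad}\subset C(\overline\Omega)$ is closed and convex.

**(A7)** $\overline D\subset\overline Q$ is compact and nonempty, $\phi:C(\overline Q)\to C(\overline D)$ is $C^1$, and $\mathcal C\subset C(\overline D)$ is closed and convex with nonempty interior.

### 2.2 Strong stability assumption.

Let $d_{\mathcal C}$ be the distance to $\mathcal C$ in the supremum norm. Let $(P_\gamma)$ be problem $(P)$ with the state constraint relaxed to $d_{\mathcal C}(\phi(y))\le\gamma$. Strong stability on the right is the following calmness condition (see [3], [5], [7]).

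**(A8)** There are $\tilde\varepsilon,\tilde r>0$ such that $\inf(P)-\inf(P_\gamma)\le\tilde r\gamma$ for $0\le\gamma\le\tilde\varepsilon$.

Read literally, the definition in [15, Section 2.2] has $-\tilde r\gamma$ on the right. That inequality implies the one above, so both readings are covered.

### 2.3 Statement of the main result.

Set $H_\Sigma(s,t,y,v,p,\nu)=\nu G(s,t,y,v)-p\,g(s,t,y,v)$.

**Theorem 2.1** (Raymond and Zidani). *Assume (A1)–(A7), and let $(\bar y,\bar v,\bar w)$ solve $(P)$. There are $\bar\nu\in\mathbb R$, $\bar\mu\in\mathcal M(\overline D)$ and $\bar p\in L^1(0,T;W^{1,1}(\Omega))$ with the following properties. First,*

$$(\bar\nu,\bar\mu)\ne0,\qquad\bar\nu\ge0,\qquad\langle\bar\mu,z-\phi(\bar y)\rangle\le0\quad\text{for all }z\in\mathcal C. \tag{2}$$

*Second, $\bar p$ is a weak solution of*

$$
\begin{aligned}
-\partial_t\bar p+A\bar p+f'_y(\cdot,\bar y)\bar p&=\bar\nu F'_y(\cdot,\bar y)+[\phi'(\bar y)^*\bar\mu]|_Q,\\
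\frac{\partial\bar p}{\partial n_A}+g'_y(\cdot,\bar y,\bar v)\bar p&=\bar\nu G'_y(\cdot,\bar y,\bar v)+[\phi'(\bar y)^*\bar\mu]|_\Sigma,\\
\bar p(T)&=\bar\nu L'_y(\cdot,\bar y(T),\bar w)+[\phi'(\bar y)^*\bar\mu]|_{\overline\Omega_T}.
\end{aligned}\tag{3}
$$

*Third, for all $(s,t)$ in a subset of $\Sigma$ of full measure,*

$$H_\Sigma(s,t,\bar y(s,t),\bar v(s,t),\bar p(s,t),\bar\nu)=\min_{v\in K_V(s,t)}H_\Sigma(s,t,\bar y(s,t),v,\bar p(s,t),\bar\nu). \tag{4}$$

*Fourth, for all $w\in W_{ad}$,*

$$\bar\nu\int_\Omega L'_w(\cdot,\bar y(T),\bar w)(\bar w-w)+\big\langle\bar p(0)+[\phi'(\bar y)^*\bar\mu]|_{\overline\Omega_0},\bar w-w\big\rangle\le0. \tag{5}$$

*If (A8) also holds, one can choose $\bar\nu=1$.*

Weak solutions of (3) and the measure $\bar p(0)$ have the same meaning as in [15]; see Definition 3.1.

From now on (A1)–(A7) are in force and $(\bar y,\bar v,\bar w)$ is fixed. We put

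$$\bar J=J(\bar y,\bar v,\bar w),\qquad a=f'_y(\cdot,\bar y)\in L^q(Q),\qquad b=g'_y(\cdot,\bar y,\bar v)\in L^\sigma(\Sigma).$$

Note that $a,b\ge C_0$.

## 3 Linearized equation and adjoint equation.

### 3.1 Existence and compactness for the linearized equation.

We use the classical linear Hölder estimate in the following form. It is the case of an empty Dirichlet part and symmetric coefficients in [8, Theorems 4.5 and 4.6(c)], applied to each of the finitely many components of $\Omega$.

**Theorem 3.1.** *Let $\delta,d\in(1,\infty)$ satisfy $2/\delta+N/d<1$. For $\ell\in L^\delta(0,T;W^{1,d'}(\Omega)')$, let $z\in W(0,T)$ be the solution of $B(z,\cdot)=\ell$, $z(0)=0$. Then $\ell\mapsto z$ is bounded into $C^\alpha(\overline Q)$ for some $\alpha>0$.*

Let $\mathcal H=L^q(Q)\times L^\sigma(\Sigma)\times L^{N+3}(Q)^N$. For $h=(h_Q,h_\Sigma,\mathbf h)\in\mathcal H$ and $w\in C(\overline\Omega)$, consider the problem

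$$B(z,\zeta)+\int_Qaz\zeta+\int_\Sigma bz\zeta=\int_Q(h_Q\zeta+\mathbf h\cdot\nabla\zeta)+\int_\Sigma h_\Sigma\zeta,\qquad z(0)=w, \tag{6}$$

with test functions $\zeta\in L^2(0,T;H^1(\Omega))$.

**Proposition 3.1.** *Problem (6) has a unique solution $z=S(h,w)$ in $W(0,T)\cap C(\overline Q)$. The linear map $S:\mathcal H\times C(\overline\Omega)\to C(\overline Q)$ is bounded, and $S(\cdot,0)$ is compact.*

*Proof.* First replace $a$ and $b$ by $0$. By Lions' theorem there is a unique solution in $W(0,T)$, which we write as $Kh+Uw$. By the Sobolev and trace embeddings, Theorem 3.1 applies to each component of $h$, with the following exponents:

- for $h_Q$, take $\delta=q$ and any $d\in(1,\infty)$ with $N/q-1\le N/d<1-2/q$;
- for $h_\Sigma$, take $\delta=\sigma$ and $d=N\sigma/(N-1)$;
- for $\mathbf h$, take $\delta=d=N+3$.

The first two choices are allowed because $q>N/2+1$ and $\sigma>N+1$. By Ascoli's theorem, $K:\mathcal H\to C(\overline Q)$ is compact.

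The weak maximum principle gives $\|Uw\|\le\|w\|$. For $w\in C^1(\overline\Omega)$, the function $Uw=w-K(0,0,\mathbf a\nabla w)$ is continuous on $\overline Q$. By density, $U$ is bounded from $C(\overline\Omega)$ into $C(\overline Q)$.

With $a$ and $b$ restored, (6) is the equation

$$z+K(az,bz,0)=Kh+Uw\quad\text{in }C(\overline Q).$$

By the Fredholm alternative, it suffices to show that $h=0$ and $w=0$ force $z=0$. Testing with $z$ and using the trace interpolation inequality, we get

$$\tfrac12\tfrac{d}{dt}\int_\Omega z^2+\int_\Omega\mathbf a\nabla z\cdot\nabla z\le|C_0|\Big(\int_\Omega z^2+\int_\Gamma z^2\Big)\le\int_\Omega\mathbf a\nabla z\cdot\nabla z+c\int_\Omega z^2 .$$

Gronwall's lemma gives $z=0$. $\square$

### 3.2 Differentiability of the data.

Put $\mathcal N(y,v)=(f(\cdot,y),g(\cdot,y,v),0)$. By (A1) and (A2), $\mathcal N$ maps $C(\overline Q)\times L^\sigma(\Sigma)$ into $\mathcal H$.

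**Lemma 3.1.** *The partial Fréchet derivatives $\mathcal N_y$, $J_y$, $J_w$ exist and are obtained by differentiating $f,g,F,G,L$ pointwise. They are norm continuous functions of $(y,v,w)\in C(\overline Q)\times L^\sigma(\Sigma)\times C(\overline\Omega)$.*

*Proof.* A convergent sequence in $L^\sigma(\Sigma)$ has a subsequence that converges almost everywhere and has a majorant in $L^\sigma(\Sigma)$. By (A1)–(A5) and dominated convergence, the superposition operators of $f'_y$ and $g'_y$ are therefore continuous into $L^q$ and $L^\sigma$ respectively. Likewise, those of $F'_y,G'_y,L'_y,L'_w$ are continuous into $L^1$. The integral mean value formula then gives differentiability. $\square$

We write $\bar J_y$ and $\bar J_w$ for the derivatives at $(\bar y,\bar v,\bar w)$.

### 3.3 Adjoint equation.

For $m\in\mathcal M(\overline Q)$, consider

$$-\partial_tp+Ap+ap=m|_Q,\qquad\frac{\partial p}{\partial n_A}+bp=m|_\Sigma,\qquad p(T)=m|_{\overline\Omega_T}. \tag{7}$$

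Let $Y$ be the space of those $y\in W(0,T)\cap C(\overline Q)$ for which, in the weak sense, $\partial_ty+Ay\in L^q(Q)$ and $\partial y/\partial n_A\in L^\sigma(\Sigma)$.

**Definition 3.1.** A function $p\in L^1(0,T;W^{1,1}(\Omega))$ is a *weak solution* of (7) if $ap\in L^1(Q)$, $bp\in L^1(\Sigma)$, and

$$\int_Q\big(p\,\partial_t\zeta+\mathbf a\nabla\zeta\cdot\nabla p+ap\zeta\big)+\int_\Sigma bp\zeta=\int_{\overline Q\setminus\overline\Omega_0}\zeta\,dm \tag{8}$$

for all $\zeta\in C^1(\overline Q)$ with $\zeta(0)=0$. Its *initial value* is the measure $p(0)\in\mathcal M(\overline\Omega)$ such that, for all $y\in Y$,

$$\int_Qp\,(\partial_ty+Ay+ay)+\int_\Sigma p\Big(\frac{\partial y}{\partial n_A}+by\Big)+\langle p(0),y(0)\rangle=\int_{\overline Q\setminus\overline\Omega_0}y\,dm. \tag{9}$$

**Proposition 3.2.** *For every $m\in\mathcal M(\overline Q)$, problem (7) has a weak solution $p$ that has an initial value and satisfies $p\in L^{q'}(Q)$ and $p|_\Sigma\in L^{\sigma'}(\Sigma)$.*

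*Proof.* Since $S$ is bounded, the Riesz theorem gives $p\in L^{q'}(Q)$, $\pi\in L^{\sigma'}(\Sigma)$, $\mathbf p\in L^{(N+3)'}(Q)^N$ and $p_0\in\mathcal M(\overline\Omega)$ such that, for all $(h,w)$,

$$\int_{\overline Q\setminus\overline\Omega_0}S(h,w)\,dm=\int_Q(p\,h_Q+\mathbf p\cdot\mathbf h)+\int_\Sigma\pi h_\Sigma+\langle p_0,w\rangle. \tag{10}$$

Let $\mathbf h\in C^1(\overline Q)^N$ and $h=(\operatorname{div}_x\mathbf h,-\mathbf h\cdot n,\mathbf h)$. By the divergence theorem the right side of (6) vanishes, so $S(h,0)=0$. Hence

$$\int_Q(p\operatorname{div}_x\mathbf h+\mathbf p\cdot\mathbf h)=\int_\Sigma\pi\,\mathbf h\cdot n .$$

Compactly supported fields $\mathbf h$ give $\nabla p=\mathbf p$, so $p\in L^1(0,T;W^{1,1}(\Omega))$. General fields then give $p|_\Sigma=\pi$.

For $\zeta$ as in (8) and $y\in Y$, the definition of $S$ gives

$$\zeta=S\big((\partial_t\zeta+a\zeta,\ b\zeta,\ \mathbf a\nabla\zeta),0\big),\qquad y=S\Big(\big(\partial_ty+Ay+ay,\ \tfrac{\partial y}{\partial n_A}+by,\ 0\big),y(0)\Big).$$

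Substituting these in (10) yields (8) and (9), with $p(0)=p_0$. $\square$

## 4 Existence of oscillating perturbations.

To each $(v,w)\in V_{ad}\times W_{ad}$ we attach the first order variations of the state and of the cost:

$$z_{vw}=S\big(\mathcal N(\bar y,\bar v)-\mathcal N(\bar y,v),\ w-\bar w\big),$$

$$\Delta J(v,w)=J(\bar y,v,\bar w)-\bar J+\bar J_yz_{vw}+\bar J_w(w-\bar w).$$

In this section we fix finitely many pairs $(v_i,w_i)\in V_{ad}\times W_{ad}$ and weights $\alpha_i>0$ with $\sum_i\alpha_i=1$. We set

$$z=\sum_i\alpha_iz_{v_iw_i},\qquad\Delta=\sum_i\alpha_i\Delta J(v_i,w_i).$$

**Theorem 4.1.** *For all small $\rho>0$ there are processes $(y_\rho,v_\rho,w_\rho)$ such that*

$$y_\rho=\bar y+\rho z+o(\rho)\ \text{ in }C(\overline Q),\qquad J(y_\rho,v_\rho,w_\rho)=\bar J+\rho\Delta+o(\rho).$$

The controls are supplied by a lemma that involves only the linearized equation.

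**Lemma 4.1.** *For $0<\rho<1$ there are pairs $(v_\rho,w_\rho)\in V_{ad}\times W_{ad}$, converging to $(\bar v,\bar w)$ in $L^\sigma(\Sigma)\times C(\overline\Omega)$ as $\rho\to0$, such that*

$$\|z_{v_\rho w_\rho}-\rho z\|\le\rho^2,\qquad|\Delta J(v_\rho,w_\rho)-\rho\Delta|\le\rho^2 .$$

**Remark 4.1.** Theorem 4.1 is a version, for convex combinations, of the expansion along diffuse perturbations in [15, Theorem 4.1]. Such perturbations are traced there to Li and Yao, and explicit constructions appear in [6] and [12]. The use of compactness to turn weak convergence of the data into uniform convergence of the solutions is also found in [15].

*Proof of Lemma 4.1.* Put $w_\rho=\bar w+\rho\sum_i\alpha_i(w_i-\bar w)\in W_{ad}$. Choose disjoint intervals $I_i\subset[0,1)$ of lengths $\rho\alpha_i$. For $k\in\mathbb N$ set

$$E_i^k=\{(s,t)\in\Sigma\mid kt\in I_i+\mathbb Z\},\qquad v^k=\begin{cases}v_i&\text{on }E_i^k,\\ \bar v&\text{elsewhere.}\end{cases}$$

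Then $v^k\in V_{ad}$ by (A6). For every $\theta\in L^1(\Sigma)$,

$$\lim_{k\to\infty}\int_{E_i^k}\theta=\rho\alpha_i\int_\Sigma\theta. \tag{11}$$

Indeed, by Fubini's theorem and density it is enough to check (11) for the indicator of a time interval, where it is clear.

Applying (11) to $|v_i-\bar v|^\sigma$ and to $G(\cdot,\bar y,v_i)-G(\cdot,\bar y,\bar v)$, we find

$$\int_\Sigma|v^k-\bar v|^\sigma\to\rho\sum_i\alpha_i\int_\Sigma|v_i-\bar v|^\sigma, \tag{12}$$

$$J(\bar y,v^k,\bar w)-\bar J\to\rho\sum_i\alpha_i\big(J(\bar y,v_i,\bar w)-\bar J\big).$$

Next let $\psi_i=g(\cdot,\bar y,\bar v)-g(\cdot,\bar y,v_i)\in L^\sigma(\Sigma)$. Applying (11) to the products of $\psi_i$ with functions in $L^{\sigma'}(\Sigma)$, we find

$$g(\cdot,\bar y,\bar v)-g(\cdot,\bar y,v^k)=\sum_i\mathbf 1_{E_i^k}\psi_i\rightharpoonup\rho\sum_i\alpha_i\psi_i\quad\text{in }L^\sigma(\Sigma).$$

Since $S$ is linear and $S(\cdot,0)$ is compact, it follows that

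$$z_{v^kw_\rho}\to\rho z\ \text{ in }C(\overline Q),\qquad\Delta J(v^k,w_\rho)\to\rho\Delta. \tag{13}$$

Take $v_\rho=v^k$, with $k$ so large that the errors in (12) and (13) are at most $\rho^2$. $\square$

*Proof of Theorem 4.1.* Take $(v_\rho,w_\rho)$ from Lemma 4.1 and write $z_\rho=z_{v_\rho w_\rho}$, so that $\|z_\rho\|=O(\rho)$. For $u\in C(\overline Q)$ define

$$R_\rho(u)=S\big(\mathcal N(\bar y+u,v_\rho)-\mathcal N(\bar y,v_\rho)-\mathcal N_y(\bar y,\bar v)u,\ 0\big).$$

Recall that $\mathcal N_y(\bar y,\bar v)u=(au,bu,0)$. Subtracting the equation of $\bar y$, we see that $(\bar y+u,v_\rho,w_\rho)$ is a process if and only if

$$u=z_\rho-R_\rho(u). \tag{14}$$

We have $R_\rho(0)=0$. On the ball $\|u\|\le2\|z_\rho\|$, the map $R_\rho$ is Lipschitz with constant

$$\epsilon_\rho=\|S\|_{\rm op}\sup_{\|u\|\le2\|z_\rho\|}\|\mathcal N_y(\bar y+u,v_\rho)-\mathcal N_y(\bar y,\bar v)\|_{\rm op},$$

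and $\epsilon_\rho\to0$ by Lemma 3.1. Once $\epsilon_\rho\le1/2$, the right side of (14) is a contraction of this ball into itself. Its fixed point $u_\rho$ satisfies

$$\|u_\rho-z_\rho\|\le2\epsilon_\rho\|z_\rho\|=o(\rho).$$

Thus $y_\rho=\bar y+u_\rho$ has the required expansion.

For the cost, apply the mean value theorem in $(y,w)$ with $v_\rho$ fixed. By Lemma 3.1,

$$
\begin{aligned}
J(y_\rho,v_\rho,w_\rho)&=J(\bar y,v_\rho,\bar w)+\bar J_yu_\rho+\bar J_w(w_\rho-\bar w)+o(\rho)\\
&=\bar J+\Delta J(v_\rho,w_\rho)+o(\rho)=\bar J+\rho\Delta+o(\rho).\qquad\square
\end{aligned}
$$

## 5 Proof of Pontryagin's principle.

### 5.1 The forbidden set.

We define a set $\mathcal O\subset\mathbb R\times C(\overline D)$. For the nonqualified form, take

$$\mathcal O=\{(\tau,\xi)\mid\tau<0,\ \ \phi(\bar y)+\xi\in\operatorname{int}\mathcal C\}.$$

If (A8) holds, take instead

$$\mathcal O=\{(\tau,\xi)\mid\tau+\tilde r\,d_{\mathcal C}(\phi(\bar y)+\xi)<0,\ \ d_{\mathcal C}(\phi(\bar y)+\xi)<\tilde\varepsilon\}.$$

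The second choice is the geometric form of the link between calmness and exact penalization [5], [7]. In that case $(-1,0)\in\mathcal O$.

In both cases $\mathcal O$ is nonempty, open and convex, and

$$0\in(-\infty,0]\times(\mathcal C-\phi(\bar y))\subset\overline{\mathcal O}. \tag{15}$$

Moreover,

$$\big(J(y,v,w)-\bar J,\ \phi(y)-\phi(\bar y)\big)\notin\mathcal O\quad\text{for every process }(y,v,w). \tag{16}$$

In the first case, (16) follows from optimality. In the second, if $\gamma=d_{\mathcal C}(\phi(y))<\tilde\varepsilon$, then $J(y,v,w)\ge\inf(P_\gamma)\ge\bar J-\tilde r\gamma$, which gives (16).

### 5.2 Proof of Theorem 2.1 (both forms).

**Step 1. The multipliers.** Let

$$\mathcal K=\operatorname{conv}\big\{\big(\Delta J(v,w),\ \phi'(\bar y)z_{vw}\big)\mid(v,w)\in V_{ad}\times W_{ad}\big\}.$$

We claim that $\mathcal K\cap\mathcal O=\emptyset$. Suppose that $\kappa$ lies in both sets. By Theorem 4.1 and (A7), there are processes for which

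$$\kappa_\rho:=\big(J(y_\rho,v_\rho,w_\rho)-\bar J,\ \phi(y_\rho)-\phi(\bar y)\big)=\rho\kappa+o(\rho).$$

Since $\mathcal O$ is open, $\kappa_\rho/\rho\in\mathcal O$ for small $\rho$. Since $\mathcal O$ is also convex and $0\in\overline{\mathcal O}$, we get $\kappa_\rho=\rho(\kappa_\rho/\rho)+(1-\rho)0\in\mathcal O$. This contradicts (16).

By the Hahn–Banach theorem there are $(\bar\nu,\bar\mu)\in\mathbb R\times\mathcal M(\overline D)$, not zero, and $c\in\mathbb R$ such that

$$\bar\nu\tau+\langle\bar\mu,\xi\rangle<c\le\bar\nu\,\Delta J(v,w)+\langle\bar\mu,\phi'(\bar y)z_{vw}\rangle \tag{17}$$

for all $(\tau,\xi)\in\mathcal O$ and $(v,w)\in V_{ad}\times W_{ad}$. The right side vanishes at $(\bar v,\bar w)$ and $0\in\overline{\mathcal O}$, so $c=0$.

The left inequality in (17), together with (15), gives (2). Under (A8), the point $(-1,0)\in\mathcal O$ gives $\bar\nu>0$, and we rescale to $\bar\nu=1$.

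**Step 2. The adjoint state and the integral principle.** Set

$$m=\bar\nu\bar J_y+\phi'(\bar y)^*\bar\mu\in\mathcal M(\overline Q),$$

and let $\bar p$ be given by Proposition 3.2. The measure $\bar J_y$ has densities $F'_y$ on $Q$, $G'_y$ on $\Sigma$ and $L'_y$ on $\Omega\times\{T\}$, and it vanishes on $\overline\Omega_0$. Hence (7) is exactly (3).

Formula (9) with $y=z_{vw}$ gives

$$\langle m,z_{vw}\rangle=\int_\Sigma\bar p\,\big(g(\cdot,\bar y,\bar v)-g(\cdot,\bar y,v)\big)+\big\langle\bar p(0)+m|_{\overline\Omega_0},w-\bar w\big\rangle .$$

Write $H[v]=H_\Sigma(\cdot,\bar y,v,\bar p,\bar\nu)$, which is integrable for $v\in L^\sigma(\Sigma)$. The right inequality in (17) becomes

$$0\le\int_\Sigma\big(H[v]-H[\bar v]\big)+\bar\nu\bar J_w(w-\bar w)+\big\langle\bar p(0)+[\phi'(\bar y)^*\bar\mu]|_{\overline\Omega_0},w-\bar w\big\rangle .$$

Taking $v=\bar v$ gives (5). Taking $w=\bar w$ gives

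$$\int_\Sigma\big(H[v]-H[\bar v]\big)\ge0\quad\text{for all }v\in V_{ad}. \tag{18}$$

**Step 3. The pointwise principle.** We use the standard selection argument. Since $K_V$ is measurable with nonempty closed values, it has measurable selections $u_1,u_2,\dots$ whose values are dense in each $K_V(s,t)$. This is Castaing's representation [16, Theorem 14.5]. For $j,k\in\mathbb N$ let

$$E_{jk}=\{|u_j|\le k\}\cap\{H[u_j]<H[\bar v]\}.$$

The control equal to $u_j$ on $E_{jk}$ and to $\bar v$ elsewhere belongs to $V_{ad}$. By (18), $E_{jk}$ is a null set. Hence, almost everywhere on $\Sigma$, we have $H[\bar v]\le H[u_j]$ for all $j$.

Also almost everywhere, $H_\Sigma$ is continuous in $v$ and $\bar v(s,t)\in K_V(s,t)$. Density now gives (4), and Theorem 2.1 is proved. $\square$

## References

[1] N. Arada, Relaxation of optimal control problems in $L^p$-spaces, ESAIM Control Optim. Calc. Var. 6 (2001), 73–95.

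[2] N. Arada, J. P. Raymond, Minimax control of parabolic systems with state constraints, SIAM J. Control Optim. 38 (1999), 254–271.

[3] J. F. Bonnans, E. Casas, An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities, SIAM J. Control Optim. 33 (1995), 274–298.

[4] L. Bourdin, Note on Pontryagin maximum principle with running state constraints and smooth dynamics – Proof based on the Ekeland variational principle, arXiv:1604.04051 (2016).

[5] J. V. Burke, Calmness and exact penalization, SIAM J. Control Optim. 29 (1991), 493–497.

[6] E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim. 35 (1997), 1297–1327.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[8] K. Disser, A. F. M. ter Elst, J. Rehberg, Hölder estimates for parabolic operators on domains with rough boundary, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 17 (2017), 65–79. Theorem numbers refer to arXiv:1503.07035.

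[9] A. Ya. Dubovitskii, A. A. Milyutin, Extremum problems in the presence of restrictions, USSR Comput. Math. Math. Phys. 5 (1965), no. 3, 1–80.

[10] H. Frankowska, E. M. Marchini, M. Mazzola, Necessary optimality conditions for infinite dimensional state constrained control problems, J. Differential Equations 264 (2018), 7294–7327.

[11] R. V. Gamkrelidze, Optimal sliding states, Soviet Math. Dokl. 3 (1962), 559–562.

[12] B. Hu, J. Yong, Pontryagin maximum principle for semilinear and quasilinear parabolic equations with pointwise state constraints, SIAM J. Control Optim. 33 (1995), 1857–1880.

[13] A. D. Ioffe, V. M. Tikhomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[14] J. P. Raymond, Nonlinear boundary control of semilinear parabolic problems with pointwise state constraints, Discrete Contin. Dyn. Syst. 3 (1997), 341–370.

[15] J. P. Raymond, H. Zidani, Pontryagin's principle for state-constrained control problems governed by parabolic equations with unbounded controls, SIAM J. Control Optim. 36 (1998), 1853–1879.

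[16] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, Ann. Inst. Fourier 15 (1965), 189–258.

[18] F. Urrea, E. Treumún, Pontryagin maximum principle for non-smooth state-constrained control problems over Wasserstein spaces, arXiv:2609.17197 (2026).
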